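# A Short Proof that Assumed Density Filtering Q-learning Reduces to Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Although the Bayesian Q-learning method of Jeong, Zhang, Pappas and Lee consults every next action, their main theorem says that its two-action update approaches the Q-learning update as the beliefs concentrate. The published argument computes the posterior moments, compares exponential rates, and treats noise in a second calculation. In this paper, we give a shorter proof by keeping the margin between the two next-state values as a latent variable. This yields a single error bound, valid for all variances. For every positive noise level, the theorem follows as stated, with an error that is negligible even relative to the learning rate. At zero noise, we show that the statement is false without a condition on the temporal difference targets. We prove it whenever the targets converge, whereas the original argument holds them fixed. The result for convergent targets also holds for the closed-form algorithm ADFQ.

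## 1 Introduction

Bayesian reinforcement learning replaces point estimates by probability distributions, so that the size of an update can depend on the learner's confidence. Bayesian versions of Q-learning [11] include those of Dearden et al. [4] and Geist and Pietquin [5]. Jeong et al. [8] keep an independent Gaussian belief on each state-action value and update it by *assumed density filtering* (ADF). Their Theorem 1 states that, with two actions and vanishing variances, the posterior mean follows the Q-learning rule with an explicit learning rate. Their Theorem 2 carries this over to a closed-form approximation, ADFQ.

The only earlier proof that we know is the one in [8]. It obtains the posterior moments from a moment generating function, replaces the Gaussian distribution function by an exponential surrogate, and compares the exponents of two mixture weights in three parameter ranges. Two of the ranges are settled by the remark that the mean drifts toward the third. Noise requires a new likelihood calculation and a study of its limits.

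In this paper, we record which next action attains the maximum and *by how much*. In these variables, the two weights can be compared by noting that one integrand is at least 1 on an interval. The drift remark becomes an exact monotonicity property, and noise is removed by one Gaussian identity.

The statement in [8] needs one correction. With noise, which is how [8] models a stochastic environment, we prove its Theorem 1 under the original hypotheses. Without noise, both of its theorems are false as written (Section 5). We prove them when the targets converge, which includes the fixed targets implicit in the original drift argument. For ADFQ we use this hypothesis at every noise level.

Several of our ingredients are known. Clark [3] computed the moments of the maximum of two Gaussians, and Hennig [6] computed its posterior moments under a Gaussian prior. Writing a skew-normal variable as a normal plus a truncated normal is standard [1, 7], and Lemma 1 applies this device to both branches of the maximum at once. The three parameter ranges and the idea of a drift come from [8]. The facts about truncated Gaussians in Appendix A are classical [9], and we include their short proofs.

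## 2 Background

### 2.1 Assumed Density Filtering

Gaussian ADF applies Bayes' rule and then replaces the posterior by the Gaussian with the same mean and variance. We write $g_v$ for the density of $\mathcal N(0,v)$, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $[x]_+=\max(x,0)$.

The *inverse-variance weighted* (IVW) average of numbers $x_i$ with variances $v_i$ is $\bar v\sum_i x_i/v_i$. Here $\bar v=(\sum_i 1/v_i)^{-1}$ is called its variance. If $\bar x$ is the IVW average of two numbers, completing the square gives

$$
g_{v_1}(q-x_1)\,g_{v_2}(q-x_2)=g_{v_1+v_2}(x_1-x_2)\,g_{\bar v}(q-\bar x). \tag{1}
$$

### 2.2 Q-learning

We consider a finite Markov decision process (MDP) with two actions, discount factor $0<\gamma<1$, and possibly random rewards with $|r|\le R$. After a transition $(s,a,r,s')$, Q-learning adds $\alpha\delta$ to $Q(s,a)$. Here $\alpha$ is the learning rate and $\delta=r+\gamma\max_bQ(s',b)-Q(s,a)$ is the temporal difference (TD) error.

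## 3 Bayesian Q-learning with Exact Moments

### 3.1 Belief Updates

Each pair $(s,a)$ has a belief $\mathcal N(\mu_{s,a},\sigma_{s,a}^2)$ with $\sigma_{s,a}>0$, and a noise level $\sigma_w\ge0$ is fixed. For one transition, we abbreviate the prior and the two TD targets by

$$
m=\mu_{s,a},\qquad v=\sigma_{s,a}^2,\qquad t_b=r+\gamma\mu_{s',b},\qquad v_b=\gamma^2\sigma_{s',b}^2 .
$$

We label the next actions so that $t_1\le t_2$, and $b'$ denotes the action other than $b$. Let $f$ be the density of the maximum of independent $\mathcal N(t_1,v_1)$ and $\mathcal N(t_2,v_2)$ variables. The update of [8] replaces $(m,v)$ by the mean and variance $(m',v')$ of

$$
\hat p(q)\propto g_v(q-m)\,(f*g_{\sigma_w^2})(q), \tag{2}
$$

where the convolution is omitted if $\sigma_w=0$. Its deviation from Q-learning is

$$
e=m'-(m+\alpha\delta),\qquad \delta=t_2-m,\qquad \alpha=\frac{v}{v+v_2+\sigma_w^2}.
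$$

This $\alpha$ is the learning rate in [8]. A subscript $k$ refers to the $k$th update of a given pair. Both sides of the limit identity in [8] depend on $k$, so we read that identity as $e_k\to0$.

### 3.2 The Winning Margin

Let $\bar\mu_b$ be the IVW average of $m$ and $t_b$, with variance $\bar v_b$. Let $\theta$ be the IVW average of $m$, $t_1$ and $t_2$, with variance $h$. Set

$$
u_b=\bar\mu_b-t_{b'},\qquad \rho_b^2=\bar v_b+v_{b'},\qquad \kappa_b=\frac{\bar v_b}{\rho_b^2}=\frac{h}{v_{b'}},\qquad \varepsilon^2=v_1+v_2 .
$$

Then $\kappa_b<1$ and $\rho_b\le\varepsilon$. Since $\theta$ is also the IVW average of $\bar\mu_b$ and $t_{b'}$, we have $\bar\mu_b=\theta+\kappa_bu_b$.

**Lemma 1.** *Let $\sigma_w=0$. The posterior is the law of $\theta+\kappa_BU+\sqrt h\,G$. Here $G$ is standard normal, and $(B,U)\in\{1,2\}\times(0,\infty)$ is independent of $G$ with joint density proportional to*

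$$
\exp\left\{\frac{u(2u_b-u)}{2\rho_b^2}\right\}. \tag{3}
$$

The variable $B$ is the action that attains the maximum, and $U$ is its margin. The useful feature of Eq. 3 is that no coefficient depending on $b$ stands in front of the exponential.

### 3.3 Convergence to Q-learning

Two inequalities give the theorem. The first bounds the deviation in one step, and the second draws the mean toward the interval between the targets. All proofs are in Appendix B.

**Lemma 2.** *Let $\sigma_w\ge0$ and $n=v+\sigma_w^2$, and let $d$ be the distance from $m$ to $[t_1,t_2]$. Then*

$$
|e|\le\frac vn\left(\varepsilon+\frac{\varepsilon^2}{n+\varepsilon^2}\,d\right).
$$

**Lemma 3.** *Let $\sigma_w=0$. Then*

$$
\frac{[\ell-m']_+}{v'}\le\frac{[\ell-m]_+}{v}\quad\text{for }\ell\le t_1,
\qquad
\frac{[m'-\ell]_+}{v'}\le\frac{[m-\ell]_+}{v}\quad\text{for }\ell\ge t_2+\varepsilon .
$$

**Theorem 1.** *Consider any run of the update in Eq. 2 on which every pair is visited infinitely often and all variances tend to $0$. For each pair:*

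1. *If $\sigma_w>0$, then $e_k/\alpha_k\to0$. In particular, $e_k\to0$.*
2. *If $\sigma_w=0$, then $\limsup_k|e_k|\le\max_b\limsup_{j,k\to\infty}|t_{b;j}-t_{b;k}|$. In particular, $e_k\to0$ if the targets converge.*

The theorem needs no gap between the targets and no condition on the ratios of the variances. In a deterministic MDP, the targets converge whenever the means do. The noiseless identity therefore holds there on every run for which the means have limits.

## 4 Analytic ADF Parameter Estimates

### 4.1 The ADFQ Update

ADFQ replaces each branch of the posterior by a Gaussian at an approximate mode. Put $c_b=g_{v+v_b}(t_b-m)$ and

$$
F_b(q)=\exp\left\{-\frac{(q-\bar\mu_b)^2}{2\bar v_b}-\frac{[t_{b'}-q]_+^2}{2v_{b'}}\right\}.
$$

Branch $b$ has mean, variance and weight given by

$$
m_b=\arg\max_qF_b(q),\qquad \frac1{V_b}=\frac1{\bar v_b}+\frac{\mathbf 1\{m_b<t_{b'}\}}{v_{b'}},\qquad \pi_b\propto c_b\sqrt{V_b/\bar v_b}\;F_b(m_b).
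$$

The new belief has the mean and variance of this mixture. When $\sigma_w>0$, the quantities $c_b$, $\bar\mu_b$ and $\bar v_b$ are computed with $v_b+\sigma_w^2$ in place of $v_b$.

### 4.2 Convergence of ADFQ

**Theorem 2.** *Consider any run of ADFQ, with $\sigma_w\ge0$, on which every pair is visited infinitely often and all variances tend to $0$. Then $e_k\to0$ for each pair whose targets converge.*

## 5 Demonstration in a Discrete MDP

Small variances alone do not make the noiseless update close to Q-learning. Take $m=0$, $t_1=3$, $t_2=4$ and $v=v_1=v_2$. Q-learning returns $2$, whereas Lemma 1 gives $m'\ge\theta=7/3$ however small the common variance is. Random rewards can recreate such a configuration indefinitely.

**Proposition 1.** *Let $\sigma_w=0$, and use either Eq. 2 or ADFQ. There are a three-state MDP with bounded rewards and a schedule visiting every pair infinitely often such that all variances tend to $0$, but $e_k\not\to0$ almost surely for one of the pairs.*

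Some condition on the targets is thus unavoidable at zero noise. The construction is in Appendix C and is not used in the proofs of the theorems.

## 6 Discussion

We derived the reduction of ADF to Q-learning from the distribution of the winning margin.

**Simplification.** The moment generating function, the surrogate for $\Phi$, the comparison of exponents and the noisy likelihood of [8] are all unnecessary. The weights enter only through the one-line estimate in Eq. 6. With positive noise, Lemmas 1 and 2 suffice.

**Role of the noise.** A noisy update of the mean is a noiseless update with prior variance $v+\sigma_w^2$, damped by the factor $v/(v+\sigma_w^2)$. This enlarged variance never collapses, so moving targets cause no difficulty.

**Limitations.** We have not determined whether Theorem 2 needs convergent targets when $\sigma_w>0$, or whether the noiseless means always converge in a deterministic MDP. Like the theorems in [8], our statements describe the form of the update. They do not assert convergence to the optimal Q-values.

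# Appendix

## A Mean of a Truncated Gaussian

Let $\xi$ be an $\mathcal N(z,1)$ variable conditioned to be positive. Its density is proportional to $e^{zu-u^2/2}$, with normalizing constant $\Phi(z)/\phi(z)$. Differentiating the logarithm of this constant shows that $\xi$ has mean $\psi(z)=z+\phi(z)/\Phi(z)$ and variance $\psi'=1-\psi(\psi-z)$. Since $\psi$, $\psi-z$ and $\psi'$ are positive and $\psi(0)<1$,

$$
0<\psi'<1,\qquad \psi(\psi-z)<1,\qquad [z]_+<\psi(z)<[z]_++1. \tag{4}
$$

The function $\psi$ is also convex. Since it is increasing, a standard argument from reliability theory [2] gives

$$
\mathbb E\xi^2=2\int_0^\infty\mathbb E[\xi-x]_+\,dx=2\int_0^\infty\Pr(\xi>x)\,\psi(z-x)\,dx\le2\psi(z)^2 .
$$

Hence $\psi'\le\psi^2$, and $\psi''=(\psi-z)(\psi^2-\psi')\ge0$.

## B Proofs

### B.1 Lemma 1

*Proof.* Write the smaller of the two target variables as $q-u$. The posterior is then the $q$-marginal of a density on $(q,b,u)$ proportional to

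$$
g_v(q-m)\,g_{v_b}(q-t_b)\,g_{v_{b'}}(q-u-t_{b'})=c_b\,g_{\rho_b^2}(u-u_b)\,g_h(q-\theta-\kappa_bu),
$$

where $c_b=g_{v+v_b}(t_b-m)$ and we used Eq. 1 twice. At $u=0$ the left side does not depend on $b$, so neither does $c_b\,g_{\rho_b^2}(u_b)$. Dividing by this constant gives the claim. ∎

Write $\pi_b=\Pr(B=b)$, and let $m_b$ and $V_b$ be the posterior mean and variance given $B=b$. Given $B=b$, the margin is an $\mathcal N(u_b,\rho_b^2)$ variable conditioned to be positive. Since $\theta+\kappa_b[u_b]_+=\max(\theta,\bar\mu_b)$, Eq. 4 gives

$$
m_b=\theta+\kappa_b\rho_b\,\psi(u_b/\rho_b),\qquad 0\le m_b-\max(\theta,\bar\mu_b)\le\varepsilon. \tag{5}
$$

### B.2 Lemma 2

*Proof.* First let $\sigma_w=0$, so that $n=v$ and $e=m'-\bar\mu_2$. Put $\lambda=\varepsilon^2/(v+\varepsilon^2)$, which bounds the weight of $m$ in each average $\bar\mu_b$. By Eq. 5, the number $\tilde m=\sum_b\pi_b\max(\theta,\bar\mu_b)$ satisfies $0\le m'-\tilde m\le\varepsilon$.

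Suppose that $u_1\le0\le u_2$, and let $Z_b$ be the integral of Eq. 3 over $u>0$. For $b=1$ the integrand is at most $e^{-u^2/(2\varepsilon^2)}$, so $Z_1\le2\varepsilon$. For $b=2$ it is at least $1$ on $[0,2u_2]$, so $Z_2\ge2u_2$. Therefore

$$
\pi_1u_2=\frac{Z_1u_2}{Z_1+Z_2}\le\varepsilon. \tag{6}
$$

Since $\tilde m=\bar\mu_2-\pi_1\kappa_2u_2$, we obtain $|e|\le\varepsilon$.

Otherwise $|\tilde m-\bar\mu_2|\le\lambda d$, whatever the weights are:

- If $u_2<0$, then $m<t_1$ and $u_1<0$. Both $\bar\mu_2$ and $\tilde m=\theta$ lie in $[t_1-\lambda d,\,t_1]$.
- If $u_1>0$, then $m>t_2$ and $u_2>0$. Both $\bar\mu_1$ and $\bar\mu_2$ lie in $[t_2,\,t_2+\lambda d]$, and so does their weighted average $\tilde m$.

This proves $|e|\le\varepsilon+\lambda d$.

Now let $\sigma_w>0$. Eq. 2 is the $q$-marginal of a density proportional to $g_v(q-m)\,g_{\sigma_w^2}(q-y)\,f(y)$. By Eq. 1, the $y$-marginal is proportional to $g_n(y-m)f(y)$, which is the noiseless posterior with prior variance $n$. Eq. 1 also gives $\mathbb E[q\mid y]=m+\frac vn(y-m)$. Thus

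$$
e=\frac vn\left(\mathbb Ey-m-\frac{n}{n+v_2}\,\delta\right),
$$

and the noiseless bound applies to the bracket. ∎

### B.3 Lemma 3

*Proof.* Lemma 1 gives $m'\ge\theta$ and $v'\ge h$. For $\ell\le t_1$, the definition of $\theta$ gives $(\ell-\theta)/h\le(\ell-m)/v$. The first inequality follows.

Now let $\ell\ge t_2+\varepsilon$, and regard $m_b=T_b(m)$ as a function of the prior mean. It is convex by Eq. 5, because $\theta$ and $u_b$ are affine in $m$. Its slope is $V_b/v$, because $m$ enters the branch density only through the factor $e^{qm/v}$ and the normalization.

We claim that $T_b(\ell)\le\ell$. At $m=\ell$ we have $\ell-\theta\ge\varepsilon\kappa_b$ and $\ell-\bar\mu_b\ge\varepsilon\bar v_b/v_b$. By Eq. 5 and the middle inequality of Eq. 4,

$$
(m_b-\theta)(m_b-\bar\mu_b)<\kappa_b^2\rho_b^2=\kappa_b\bar v_b\le(\ell-\theta)(\ell-\bar\mu_b).
$$

This rules out $m_b>\ell$ and proves the claim.

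For arbitrary $m$, convexity now gives

$$
m_b-\ell\le T_b(m)-T_b(\ell)\le(m-\ell)\,V_b/v .
$$

Average over $b$ and use $\sum_b\pi_bV_b\le v'$. ∎

### B.4 Theorem 1

*Proof.* (1) We have $v/n\le\alpha(n+\varepsilon^2)/n$, $n\ge\sigma_w^2$ and $d\le|\delta|$. Lemma 2 therefore gives

$$
|e|/\alpha\le\eta\,(1+|\delta|),\qquad\text{where }\ \eta=\varepsilon+\varepsilon^2(1+\varepsilon)/\sigma_w^2\to0 .
$$

It remains to bound the means, which we do by the usual maximum-norm argument (compare [10]). Fix a time after which $\eta\le(1-\gamma)/4$ at every update. Choose $K$ bounding the absolute values of all means at that time, and so large that

$$
R+\gamma K+\tfrac{1-\gamma}{4}(1+R+2K)\le K .
$$

While all means lie in $[-K,K]$, we have $|t_2+e/\alpha|\le K$. The new mean $m'=(1-\alpha)m+\alpha(t_2+e/\alpha)$ then lies in $[-K,K]$ as well. Hence $\delta_k$ is bounded, and $e_k/\alpha_k\to0$.

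(2) We may assume that the targets are bounded, since otherwise the claimed bound is infinite. Let $\ell>\limsup_kt_{2;k}$. By Lemma 3, $[m_k-\ell]_+/\sigma_{s,a;k}^2$ is eventually nonincreasing. The variance tends to $0$, so $[m_k-\ell]_+\to0$. The same argument applies from below, giving

$$
\liminf_kt_{1;k}\le\liminf_km_k\le\limsup_km_k\le\limsup_kt_{2;k}.
$$

Thus $\limsup_kd_k\le\max_b(\limsup_kt_{b;k}-\liminf_kt_{b;k})$. Lemma 2 gives $|e_k|\le\varepsilon_k+d_k$, and $\varepsilon_k\to0$. ∎

### B.5 Theorem 2: Convergence of ADFQ

*Proof.* Let $\sigma_w=0$. Then $(m_b,V_b)=(\theta,h)$ if $u_b<0$, and $(m_b,V_b)=(\bar\mu_b,\bar v_b)$ otherwise. So Eq. 5 holds with $[z]_+$ in place of $\psi(z)$. Since $c_b\,g_{\rho_b^2}(u_b)$ does not depend on $b$, the weights are proportional to

$$
Z_b=\rho_b\sqrt{V_b/\bar v_b}\,\exp\left\{\frac{[u_b]_+^2}{2\rho_b^2}\right\}. \tag{7}
$$

If $u_1\le0\le u_2$, then $Z_1\le\varepsilon$ and $Z_2\ge u_2$, the latter because $e^{z^2/2}\ge z$. This gives Eq. 6 and hence the noiseless bound of Lemma 2.

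Next, $m'\ge\theta$ and $v'\ge h$. The function $T_b=\max(\theta,\bar\mu_b)$ is convex in $m$ with subgradient $V_b/v$, and $T_b(\ell)\le\ell$ for $\ell\ge t_2$. These are the facts used to prove Lemma 3. The proof of Theorem 1(2) therefore applies unchanged.

Let $\sigma_w>0$. Then $m_b$ minimizes the sum of $(q-m)^2/v$ and the convex function

$$
\frac{(q-t_b)^2}{v_b+\sigma_w^2}+\frac{[t_{b'}-q]_+^2}{v_{b'}} .
$$

So $m_b$ lies between $m$ and the minimizer of this function. The minimizer is $t_2$ for $b=2$ and $t_2-(t_2-t_1)v_2/(\varepsilon^2+\sigma_w^2)$ for $b=1$. Both tend to $t_\infty=\lim_kt_{2;k}$.

For any interval $I=[t_\infty-x,\,t_\infty+x]$ with $x>0$, it follows that $m_{k+1}$ eventually lies in the convex hull of $m_k$ and $I$. Either $m_k$ eventually stays in every such $I$, or it eventually stays outside one of them and moves monotonically toward it. In both cases $m_k$ converges. Since $\alpha_k\to0$, we conclude that $e_k=m_{k+1}-m_k-\alpha_k\delta_k\to0$. ∎

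## C The Example in Proposition 1

**Domain.** Let $\gamma=1/2$. Under either action, the transitions are $s_0\to s_1$, $s_1\to s_2$ and $s_2\to s_1$. At $s_1$ and $s_2$, the two actions pay $-2$ and $0$, and these are also their initial means. At $s_0$, the initial means are arbitrary and the rewards are $\pm L$ according to independent fair coins, with $L$ chosen below. All initial variances are $1$. A round consists of six one-step episodes: both actions at $s_0$, then both at $s_2$, then both at $s_1$.

Both update rules commute with a common shift of the prior and the targets. The two beliefs at $s_1$ therefore remain translates of each other by $2$, and likewise at $s_2$. Consequently every update has $v_1=v_2$ and $t_2-t_1=1$, and we drop the subscripts on $\kappa$, $\rho$ and $\bar v$.

**Variances.** Let $\psi$ be as in Appendix A for Eq. 2, and let $\psi(z)=[z]_+$ for ADFQ. Put $z_b=u_b/\rho$, so that $z_1<z_2$, and $D=\psi(z_2)-\psi(z_1)$. From Eq. 3 or Eq. 7, respectively,

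$$
\log\frac{\pi_2}{\pi_1}\ge\int_{z_1}^{z_2}\psi\ge\int_{z_1}^{z_2}\psi\psi'\ge\frac{D^2}2 .
$$

The variance between the branches is thus at most $\kappa^2\rho^2D^2e^{-D^2/2}\le\bar v$. Within each branch, $V_b\le h+\kappa^2\rho^2=\bar v$. Hence $h\le v'\le2\bar v\le2v_1$.

Fix one action at $s_0$. Let $p_0,p_1,p_2$ be the inverse variances at the three states when a round starts, and $p_0^+,p_1^+,p_2^+$ their values when it ends. The last bound gives

$$
2p_1\le p_i^+\le p_i+8p_1\quad(i=0,2),\qquad 2p_2^+\le p_1^+\le p_1+8p_2^+ .
$$

By induction, $p_2\le p_1$, $\;4p_1\le p_1^+\le73p_1$, and $2/73\le p_0/p_1\le3$. All variances therefore tend to $0$ geometrically, and the updates at $s_0$ satisfy

$$
\frac47\le\alpha=\frac{4p_1}{p_0+4p_1}\le\frac{146}{147},\qquad \kappa=\frac{4p_1}{p_0+8p_1}\ge\frac4{11}.
$$

**Means.** By Eq. 5, $\min(m,t_1)\le m'\le\max(m,t_2)+\varepsilon$. So each update increases the maximum of $4$ and the absolute means at $s_1,s_2$ by at most $\varepsilon$. These increments are summable. The means at $s_1,s_2$ are thus bounded in absolute value by a constant $K$, which depends neither on $L$ nor on the coins. Set $L=2K+300$.

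Suppose that $e_k\to0$ for the chosen action at $s_0$. Since $t_{2;k}\le L+K$ and $\alpha_k\ge4/7$, we get $\limsup_km_k\le L+K$. A reward $r_k=-L$ then gives

$$
m_{k+1}\le(1-\alpha_k)(L+K)+\alpha_k(K-L)+o(1)\le K+o(1).
$$

If $r_{k+1}=L$, it follows that $\delta_{k+1}\ge300-o(1)$. For large $k$, that update satisfies

$$
e\ge\theta-\bar\mu_2=\kappa\,(t_1-\bar\mu_2)=\kappa\big((1-\alpha)\delta-1\big)\ge\frac4{11}.
$$

The reward pattern $(-L,L)$ occurs infinitely often almost surely, which contradicts $e_k\to0$. ∎
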